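\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ni}{\mathcal{N}_i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title{\Large\bf A SHORT PROOF OF ADAPTIVE SYNCHRONIZATION FOR MATCHED
HETEROGENEOUS AGENTS ON ACYCLIC NETWORKS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the synchronization theorem of Arevalo-Castiblanco,
Mojica-Nava and Uribe for distributed model reference adaptive control with a
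pre-trained policy. The theorem concerns heterogeneous nonlinear multi-input
agents on a directed acyclic graph rooted at a leader, under matching
conditions, with a symmetric positive definite effectiveness matrix and a
bounded reference. One identity gives the error dynamics of the leader and of
all followers, and no ideal gain has to be computed. Induction along the graph
then shows that all signals are bounded and that every agent converges to the
reference, from any initial condition. The printed adaptive laws need one sign
corrected, and a follower with several in-neighbors must adapt on the sum of its
neighbor errors rather than edge by edge. Counterexamples show that the theorem
fails otherwise. Under input saturation, with a second sign corrected, the same
computation bounds the modified error and the gains for as long as the solution
exists, although global synchronization is then impossible in general.
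\end{abstract}

\section{Introduction}

A policy obtained by reinforcement learning (RL) is tuned to the model on which
it was trained, and it may fail on a plant with other parameters. Guha and
Annaswamy~\cite{GA} address this by running the policy on a reference model and
using model reference adaptive control (MRAC) to make the plant follow that
model. For networks of linear agents, Baldi and Frasca~\cite{BF} and Baldi, Yuan
and Frasca~\cite{BYF} let an agent that cannot observe the reference use its
in-neighbors in its place. Input uncertainties were added to this scheme
in~\cite{ATSM1,ATSM2}.

Arevalo-Castiblanco, Mojica-Nava and Uribe~\cite{AMU} combine the two approaches
for nonlinear multi-input agents. Their main theorem \cite[Theorem~2]{AMU} states
that the states stay bounded and that all synchronization errors tend to zero.
Its proof treats the leader and the followers separately. It derives the
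follower error equation in nineteen displays by substituting three families of
matching gains, and then differentiates a network-wide Lyapunov function with
five families of trace terms. The related linear results
in~\cite{BF,ATSM1,ATSM2} also use explicit matching gains and a network-wide
function. We know of no other proof of the nonlinear theorem.

Most of this calculation can be avoided. The controller is linear in its gains,
so it suffices to know that the unwanted terms are linear in the controller's
signals and lie in the range of the input matrix. Both facts can be read off one
line. The contributions of this paper are the following.
\begin{itemize}
\item We prove the theorem by one identity (Lemma~\ref{lem}) and an induction
along the graph (Theorem~\ref{thm}). The argument covers the leader and the
followers together, on every acyclic graph rooted at the leader, under the
matching, positivity and boundedness assumptions of Section~\ref{sec:problem}.
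It also gives global existence and an error bound that is uniform in the initial
time.
\item We show that the theorem needs a sign correction and the summed reading of
the neighbor error in the adaptive laws (Remark~\ref{rem:laws} and
Section~\ref{sec:examples}).
\item For saturated inputs, we bound the modified error of
\cite[Proposition~2]{AMU} on the interval of existence, again after a sign
correction, and we show that the true error need not converge.
\end{itemize}

The remaining ingredients are not new. The augmented input comes from~\cite{GA},
and the summed neighbor error from~\cite{BF,ATSM1,ATSM2}. The reference appears
as node $0$ in~\cite{ATSM1}, and ordering an acyclic graph is a standard device.
The Lyapunov function of a single agent is the textbook one~\cite{LW}. The last
step is Tao's substitute for Barb\u{a}lat's lemma~\cite{Tao}; see
also~\cite{FW}. The auxiliary error for saturation goes back to K\'arason and
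Annaswamy~\cite{KA}. We use no result of these papers without proof.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:laws} states
the controller. Section~\ref{sec:main} contains the whole proof of the theorem.
Section~\ref{sec:sat} treats saturation, Section~\ref{sec:examples} gives the
counterexamples, and Section~\ref{sec:concl} concludes.

\medskip\noindent\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean or
Frobenius norm and $\ran X$ for the column space of $X$. The relation $X\succ0$
means that $X$ is symmetric and positive definite. Solutions are locally
absolutely continuous, and differential relations hold almost everywhere.

\section{Problem Formulation}\label{sec:problem}

Agent $i\in\{1,\dots,N\}$ has state $x_i\in\R^n$, input $u_i\in\R^p$ and dynamics
\begin{equation}\label{plant}
\dot x_i=A_i\sigma_i+G_i(u_i+w_i),\qquad
\sigma_i=[\psi(x_{i,1}),x_{i,2},\dots,x_{i,n}]^\top ,
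\end{equation}
where $G_i=B_i\Lambda$ and $w_i=\Theta_i^{*\top}\phi_i(x_i)$. The matrices $A_i$,
$\Lambda$, $\Theta_i^*$ are constant and unknown, while $B_i$, $\psi$, $\phi_i$
are known. We count the reference model as node $0$. It obeys~\eqref{plant} with
\[
x_0=x_m,\qquad u_0=u_m,\qquad A_0=A_m,\qquad G_0=B_m,\qquad w_0=0 .
\]
The RL policy only supplies the signal $u_0$. The synchronization errors are
$e_i=x_i-x_0$ and $e_{ij}=x_i-x_j$.

\begin{assumption}\label{as:graph}
The communication graph is directed and acyclic, and has a spanning tree rooted
at the leader, agent $1$.
\end{assumption}

These are Assumptions 1 and 5 of~\cite{AMU}. Let $\Ni$ be the set of in-neighbors
of agent $i$, with $\mathcal N_1=\{0\}$, and let $d_i=|\Ni|\ge1$. We number the
agents so that $j<i$ whenever $j\in\Ni$.

\begin{assumption}\label{as:match}
For each agent $i$ and each $j\in\Ni$, the columns of $A_i-A_0$, $G_0$ and $G_j$
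lie in $\ran G_i$.
\end{assumption}

This follows at once from the matching conditions in Assumptions 3 and 4
of~\cite{AMU}. Assumption~2 of that paper is not needed.

\begin{assumption}\label{as:reg}
The matrix $\Lambda$ satisfies $\Lambda\succ0$. The reference state $x_0$ and the
measurable input $u_0$ are bounded on $[t_0,\infty)$. The functions $\psi$ and
$\phi_i$ are continuous.
\end{assumption}

These conditions are not among the numbered assumptions of~\cite{AMU}, but its
Lyapunov functions presuppose $\Lambda\succ0$ and its proof starts from a bounded
reference. Continuity serves to ensure that solutions exist and can be continued.
Our estimates use only that $\psi$ and $\phi_i$ are bounded on bounded sets.

\section{Adaptive Laws for Leader and Follower Agents}\label{sec:laws}

Let $M$ be the $n\times n$ matrix with ones on the superdiagonal and zeros
elsewhere. For $j\in\Ni$, the augmented input and the target error matrix are
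\begin{equation}\label{xi}
\xi_{ij}=u_j-F_j(\sigma_i-\sigma_j)+L_je_{ij},\qquad A_{Hj}=M+G_jL_j .
\end{equation}
The constant matrices $F_j,L_j\in\R^{p\times n}$ are written $b^jZ_r^{j\top}$ and
$b^j\Upsilon_r^{j\top}$ in~\cite{AMU}, and $A_{Hj}$ is the matrix of
\cite[(39)--(40)]{AMU}. The design conditions are
\begin{equation}\label{design}
A_0=M+G_0F_0,\qquad P_iA_{Hj}+A_{Hj}^\top P_i=-Q_i\quad(j\in\Ni),
\qquad P_i,Q_i\succ0 .
\end{equation}
The first is the structural identity used in the proof of
\cite[Proposition~1]{AMU}, and the second is \cite[(13), (24)]{AMU}. With
$\Xi_i=\sum_{j\in\Ni}(\sigma_i-\sigma_j)$, the control laws
\cite[(9), (21)]{AMU} are
\begin{equation}\label{control}
\begin{aligned}
u_1&=K_{m1}^\top\sigma_1+K_{r1}^\top\xi_{10}-\Theta_1^\top\phi_1,\\
u_i&=\sum_{j\in\Ni}\bigl(K_{ij}^\top\sigma_j+K_{rij}^\top\xi_{ij}
+\Theta_{ij}^\top\phi_j\bigr)+K_{mi}^\top\Xi_i-\Theta_i^\top\phi_i
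\qquad(i\ge2).
\end{aligned}
\end{equation}
We have inserted transposes so that the dimensions agree, and we write
$\Theta_{ij}$ for the gain that agent $i$ applies to $\phi_j$. Each gain $K$ of
agent $i$ multiplies one signal $s_K$; for $\Theta_i$ this signal is $-\phi_i$.
The adaptive laws are
\begin{equation}\label{adapt}
\dot K=-\Gamma_K\,s_K\Bigl(\sum_{j\in\Ni}e_{ij}\Bigr)^{\!\top}P_iB_i,
\qquad\Gamma_K\succ0 .
\end{equation}

\begin{remark}\label{rem:laws}
The laws~\eqref{adapt} differ from the printed laws \cite[(12), (23)]{AMU} in two
respects.
\begin{enumerate}
\item[(a)] The law for $\Theta_i$ is printed with the opposite sign. With that
sign the theorem is false even for $N=1$ (Example~\ref{ex:sign}).
\item[(b)] The printed follower laws contain $e_{ij}$, with $j$ left free in the
laws for $K_{mi}$ and $\Theta_i$. We read it as the sum over $\Ni$, which is the
error analyzed from \cite[(27)]{AMU} onward and the one used in
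\cite[(6)]{ATSM1}. On a tree there is only one reading. On other graphs, the
theorem is false if each edge gain adapts on its own $e_{ij}$
(Example~\ref{ex:edge}).
\end{enumerate}
\end{remark}

Stack the signals $s_K$ of agent $i$ into a vector $\omega_i$ and its gains into
a matrix $W_i$. Put $\Gamma_i=d_i\operatorname{diag}(\Gamma_K)\succ0$. For the
leader and the followers alike, \eqref{control} and \eqref{adapt} become
\begin{equation}\label{stack}
u_i=W_i^\top\omega_i,\qquad \dot W_i=-\Gamma_i\,\omega_i z_i^\top P_iB_i,\qquad
z_i=\frac1{d_i}\sum_{j\in\Ni}e_{ij}.
\end{equation}
The vector $\omega_i$ is a continuous function of the states and of the inputs
$u_j$ with $j<i$. The inputs are therefore determined recursively, and the closed
loop is an ordinary differential equation in $(x_i,W_i)_{i=1}^N$. Its right-hand
side is continuous in these variables, measurable in $t$, and bounded when they
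are bounded. By Carath\'eodory's existence and continuation theorem, maximal
solutions exist, and a bounded maximal solution is defined on all of
$[t_0,\infty)$.

\section{Synchronization under Distributed Model Reference Adaptive Control}
\label{sec:main}

The following lemma contains all the algebra.

\begin{lemma}\label{lem}
Let Assumption~\ref{as:match} and \eqref{design} hold. For each agent $i$ and
each $j\in\Ni$ there is a constant matrix $W_{ij}^*$ such that, whatever inputs
are applied in~\eqref{plant},
\begin{equation}\label{edge}
\dot e_{ij}=A_{Hj}e_{ij}+G_i\bigl(u_i-W_{ij}^{*\top}\omega_i\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $S_j=M+G_jF_j$. The first column of $M$ is zero, so
$Me_{ij}=M(\sigma_i-\sigma_j)$, and \eqref{xi} gives
$G_ju_j=G_j\xi_{ij}+S_j(\sigma_i-\sigma_j)-A_{Hj}e_{ij}$. Hence,
by~\eqref{plant},
\begin{equation}\label{identity}
\dot e_{ij}-A_{Hj}e_{ij}-G_iu_i
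=(A_i-S_j)\sigma_i-(A_j-S_j)\sigma_j-G_j\xi_{ij}+G_iw_i-G_jw_j .
\end{equation}
By Assumption~\ref{as:match}, the matrices $G_j$, $A_i-A_0$, $A_j-A_0$ and
$S_j-A_0=G_jF_j-G_0F_0$ have their columns in $\ran G_i$; for the third, use
$\ran G_j\subseteq\ran G_i$. So every coefficient on the right
of~\eqref{identity} is $G_i$ times a constant matrix.

Every signal that occurs there is a fixed linear function of $\omega_i$. For a
follower this holds because $d_i\sigma_i=\Xi_i+\sum_{k\in\Ni}\sigma_k$. For the
leader, the terms in $\sigma_0$ and $w_0$ vanish, since $S_0=A_0$ and $w_0=0$.
Thus the right side of~\eqref{identity} has the form
$-G_iW_{ij}^{*\top}\omega_i$.
\end{proof}

Let $W_i^*$ and $\bar A_i$ be the means of $W_{ij}^*$ and $A_{Hj}$ over
$j\in\Ni$, and let $\tilde W_i=W_i-W_i^*$. We measure the initial error by
$\rho^2=\sum_{i=1}^N\bigl(\norm{e_i(t_0)}^2+\norm{\tilde W_i(t_0)}^2\bigr)$.

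\begin{theorem}\label{thm}
Let Assumptions~\ref{as:graph}--\ref{as:reg} hold, and let the
agents~\eqref{plant} use the controller \eqref{xi}--\eqref{adapt}. For all
initial states and gains, every maximal solution is defined on $[t_0,\infty)$,
all states, gains and inputs are bounded, and
\[
\lim_{t\to\infty}\norm{e_i(t)}=0,\qquad\lim_{t\to\infty}\norm{e_{ij}(t)}=0
\qquad\text{for all }i,j .
\]
Moreover,
\begin{equation}\label{bound}
\sup_{t\ge t_0}\norm{e_i(t)}^2+\int_{t_0}^\infty\norm{e_i}^2\,dt\le C\rho^2,
\end{equation}
where $C$ does not depend on $t_0$, the initial data or the reference trajectory.
\end{theorem}

\begin{proof}
Fix a maximal solution, defined on $[t_0,T)$.

\emph{Step 1: one agent.} Averaging \eqref{edge} over $j\in\Ni$ gives
\begin{equation}\label{mean}
\dot z_i=\bar A_iz_i+B_i\Lambda\tilde W_i^\top\omega_i+g_i,\qquad
g_i=\frac1{d_i}\sum_{j\in\Ni}A_{Hj}(e_{ij}-z_i).
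\end{equation}
Let
$V_i=z_i^\top P_iz_i+\tr(\Lambda\tilde W_i^\top\Gamma_i^{-1}\tilde W_i)$, a
positive definite quadratic form in $(z_i,\tilde W_i)$. By~\eqref{stack}, the
trace has derivative $-2z_i^\top P_iB_i\Lambda\tilde W_i^\top\omega_i$, which
cancels the contribution of the middle term in~\eqref{mean}. With
$q_i=\lambda_{\min}(Q_i)$, \eqref{design} leaves
\begin{equation}\label{Vdot}
\dot V_i=-z_i^\top Q_iz_i+2z_i^\top P_ig_i
\le-\frac{q_i}2\norm{z_i}^2+\frac2{q_i}\norm{P_ig_i}^2 .
\end{equation}

\emph{Step 2: induction.} Write
$E(f)=\sup_{[t_0,T)}\norm f^2+\int_{t_0}^T\norm f^2$, and let $C$ denote
constants as in the statement. We have $e_0=0$. Suppose that $E(e_j)\le C\rho^2$
for all $j<i$, and let $\bar e_i$ be the mean of $e_j$ over $j\in\Ni$. Since
$e_{ij}-z_i=\bar e_i-e_j$, we get $E(g_i)\le C\rho^2$. Also
$V_i(t_0)\le C\rho^2$, so integrating \eqref{Vdot} yields
\[
E(z_i)+\sup_{[t_0,T)}\norm{\tilde W_i}^2\le C\rho^2 .
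\]
Then $e_i=z_i+\bar e_i$ satisfies $E(e_i)\le C\rho^2$, which completes the
induction. As $x_0$ is bounded, all states and gains are bounded. Hence
$T=\infty$ and \eqref{bound} holds.

\emph{Step 3: convergence.} If $u_0,\dots,u_{i-1}$ are bounded, so are $\omega_i$
and $u_i=W_i^\top\omega_i$. Thus all inputs are bounded, and by~\eqref{plant} so
is $\dot e_i$. Therefore
$\bigl|\frac d{dt}\norm{e_i}^3\bigr|\le3\norm{e_i}^2\norm{\dot e_i}$ is
integrable, and $\norm{e_i}$ has a limit. By~\eqref{bound} the limit is zero.
Finally, $e_{ij}=e_i-e_j\to0$.
\end{proof}

With the laws~\eqref{adapt}, the case $N=1$ is \cite[Proposition~1]{AMU}. The
case $\psi(s)=s$, $\phi_i=0$ covers the linear agents of
\cite[Corollary~1]{AMU}.

\begin{remark}
Theorem~2 of~\cite{AMU} calls its conclusion uniform ultimate boundedness, and
spells this out as $e_1\to0$ and $e_{ij}\to0$ with bounded states. That is the
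statement proved above, and \eqref{bound} adds a bound uniform in $t_0$. We do
not use \cite[Definition~1]{AMU} literally. Its initial radius and settling time
are independent of the ultimate bound, which would force the error to vanish in
finite time.
\end{remark}

\section{Input Magnitude Saturation}\label{sec:sat}

Now let agent $i$ apply the saturated value $v_i$ of its command
$u_i=W_i^\top\omega_i$, and put $\Delta u_i=u_i-v_i$ and $v_0=u_0$. Neighbors
observe the applied input, so $v$ replaces $u$ in \eqref{plant} and \eqref{xi}.
In \cite[Section~V]{AMU}, the modified errors are $e_{uij}=e_{ij}-e_{pij}$, where
\[
\sum_{j\in\Ni}\dot e_{pij}
=\sum_{j\in\Ni}\bigl(A_{Hj}e_{pij}+B_iK_{pi}^\top\Delta u_i\bigr).
\]
This is one equation for $d_i$ unknowns. We complete it by taking
$e_{pij}=\eta_i+e_{ij}-z_i$, which is no restriction when $d_i=1$. The equation
becomes
\begin{equation}\label{filter}
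\dot\eta_i=\bar A_i\eta_i+g_i+B_iK_{pi}^\top\Delta u_i ,
\end{equation}
and every $e_{uij}$ equals $\zeta_i=z_i-\eta_i$. The adaptive laws are
\begin{equation}\label{satlaw}
\dot W_i=-\Gamma_i\,\omega_i\zeta_i^\top P_iB_i,\qquad
\dot K_{pi}=\Gamma_p\,\Delta u_i\,\zeta_i^\top P_iB_i,\qquad
\Gamma_i,\Gamma_p\succ0 .
\end{equation}
The law for $K_{pi}$ is also printed with the opposite sign in~\cite{AMU}.

\begin{proposition}\label{prop}
Let Assumptions~\ref{as:graph}--\ref{as:reg} and \eqref{design} hold, and
consider the saturated network with \eqref{filter} and \eqref{satlaw}. For all
initial conditions, $\zeta_i$, $W_i$ and $K_{pi}$ are bounded and $\zeta_i$ is
square integrable on the maximal interval of existence. If all states $x_i$ are
bounded there, then the interval is $[t_0,\infty)$ and $\zeta_i\to0$.
\end{proposition}

\begin{proof}
Put $\tilde K_i=K_{pi}+\Lambda$. Average \eqref{edge}, with $v_i$ in place of
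$u_i$, and subtract \eqref{filter}:
\[
\dot\zeta_i=\bar A_i\zeta_i+B_i\Lambda\tilde W_i^\top\omega_i
-B_i\tilde K_i^\top\Delta u_i .
\]
The cancellation of Step~1 now occurs twice, so that
\[
\frac d{dt}\Bigl[\zeta_i^\top P_i\zeta_i
+\tr(\Lambda\tilde W_i^\top\Gamma_i^{-1}\tilde W_i)
+\tr(\tilde K_i^\top\Gamma_p^{-1}\tilde K_i)\Bigr]=-\zeta_i^\top Q_i\zeta_i .
\]
This proves the first claim. If the states are bounded, so is
$\eta_i=z_i-\zeta_i$, and the solution is global. Then $\omega_i$, $\Delta u_i$
and $\dot\zeta_i$ are bounded, and $\zeta_i\to0$ as in Step~3.
\end{proof}

The proof of \cite[Proposition~2]{AMU} ends with the stronger assertion that the
true errors converge globally. Example~\ref{ex:sat} shows that this is false.

\section{Analysis of Counterexamples}\label{sec:examples}

This section justifies our departures from the printed statements. It is not used
in the proofs above. In all examples $n=p=1$, $x_0=u_0=0$, $w_i=0$,
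$B_m=B_i=P_i=1$, $A_0=F_j=L_j=-1$, and all adaptation gains equal $1$. Unless
stated otherwise, $\Lambda=1$, $A_i=-1$ and $\psi=0$. Then
Assumption~\ref{as:match} and \eqref{design} hold. Without saturation we have
$\dot x_i=u_i$ and $\xi_{ij}=u_j-e_{ij}$. For a lone leader we write $x=x_1$ and
$k=K_{r1}$.

\begin{example}[Signs]\label{ex:sign}
Let $N=1$ and $\phi_1=1$. With the printed sign for $\Theta_1$, the closed loop
is
\[
\dot x=-kx-\Theta_1,\qquad\dot k=x^2,\qquad\dot\Theta_1=-x .
\]
It has the solution $(x,k,\Theta_1)=(1,t,-t)$, so $e_1\equiv1$. The condition on
$\Lambda$ cannot be dropped either. For $\Lambda=-1$ and $\phi_1=0$ the loop is
$\dot x=kx$, $\dot k=x^2$, and $x=k=1/(1-t)$ is a solution.
\end{example}

\begin{example}[Saturation]\label{ex:sat}
Let $N=1$, $\phi_1=0$ and $|v_1|\le1$. Take $A_1=1$ and $x(t_0)=2$, so that
$\dot x\ge\psi(x)-1$ under any controller. The state diverges if $\psi(s)=s$, and
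it escapes in finite time if $\psi(s)=s^3$.

Next take $\psi=0$ and the printed law $\dot K=-\Delta u\,\zeta$, where
$K=K_{p1}$. Start at $t_0=1$ from $(x,k,K,\zeta)=(1,-2,3,-1)$. While the input is
saturated at $1$, we have
\[
x=t,\qquad\Delta u=-kt-1,\qquad\dot k=t\zeta,\qquad
\dot\zeta=-\zeta+1+t-K\Delta u .
\]
As long as $\zeta<0$, it follows that $k\le-2$, the input stays saturated,
$\Delta u\ge t$, $K\ge3$ and $\dot\zeta\le-\zeta-t$. Hence
$\zeta\le1-t-e^{1-t}<0$ on the whole maximal interval. So $\zeta$ is unbounded if
that interval is infinite. It is also unbounded if the interval is finite, since
otherwise all variables would stay bounded there.
\end{example}

\begin{example}[Adaptation edge by edge]\label{ex:edge}
Keep the corrected sign, but drive $K_{ij}$, $K_{rij}$ and $\Theta_{ij}$ by
$e_{ij}$ alone. We show that the conclusion of Theorem~\ref{thm} then fails for
some bounded continuous basis functions.

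Take $t_0=1$ and the edges $1\to2\to4\to5$ and $1\to3\to5$. Let
$f\colon[1,\infty)\to[1,2]$ be smooth with $f(t)\to1$. Put $\phi_1=\phi_5=0$,
$\phi_3=1$, and
\[
\phi_2(s)=\frac{2s^2}{\sqrt{3-2s^2}},\qquad\phi_4(s)=f(1/s)\qquad(0<s\le1),
\]
extended continuously by constants outside $(0,1]$. Suppose, for a contradiction,
that for every such $f$ all solutions are global and synchronize.

Start agents $1,3,4$ with zero error, with gain $1$ on the augmented input, and
with all other gains zero. Each then copies its in-neighbor, so $x_1=x_3=0$ and
$x_4=x_2$. With $\delta=1/t$, substitution shows that agent $2$ has the solution
$x_2=\delta$, $K_{r21}=-\delta$, $\Theta_2=\sqrt{3-2\delta^2}$. For agent $5$,
write $x=x_5$, $k_j=K_{r5j}$ and $\theta_j=\Theta_{5j}$; its other gains multiply
zero signals. Its augmented inputs are $\xi_3=-x$ and $\xi_4=\delta-\delta^2-x$,
and
\begin{equation}\label{five}
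\begin{gathered}
\dot x=k_3\xi_3+k_4\xi_4+\theta_3+f\theta_4,\\
\dot k_3=-\xi_3x,\qquad\dot k_4=-\xi_4(x-\delta),\qquad
\dot\theta_3=-x,\qquad\dot\theta_4=-(x-\delta)f .
\end{gathered}
\end{equation}
Fix any initial data for~\eqref{five}.

Assume first that $f=1$ from some time on. Put $z=x-\delta/2$,
$\tilde k_j=k_j-\frac12$ and $h=\theta_3+\theta_4$. From that time on,
$\dot z=-z+\tilde k_3\xi_3+\tilde k_4\xi_4+h$, $\dot h=-2z$ and
$|\xi_j|\le|z|+\delta/2$. So $U=z^2+\tilde k_3^2+\tilde k_4^2+h^2/2$ satisfies
\[
\dot U=-2z^2+\delta(\tilde k_4\xi_4-\tilde k_3\xi_3)
\le-2z^2+\delta\sqrt U\,(2|z|+\delta)\le\delta^2(1+U).
\]
Since $\delta^2$ is integrable, $x$, $k_3$, $k_4$ and $h$ are bounded. But
$\dot\theta_4-\dot\theta_3=1/t$, so $\theta_4\to\infty$.

Now fix a nonzero smooth function $\beta\colon\R\to[0,1]$ supported in $(0,1)$,
and an integer $\nu\ge1$. Add $\beta(t-\tau)/\nu$ to $f$ at a late time $\tau$.
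The solution up to time $\tau$ does not change. If $|x|\le1$ on $[\tau,\tau+1]$,
the four gains vary there by at most an absolute constant, and \eqref{five} gives
\[
x(\tau+1)-x(\tau)=\frac{\theta_4(\tau)}{\nu}\int_0^1\beta+O(1)
\qquad(\tau\to\infty).
\]
This is impossible for large $\tau$. For such $\tau$, therefore, $|x|>1$
somewhere in $[\tau,\tau+1]$.

The new $f$ again equals $1$ eventually. Starting from $f\equiv1$, we can thus
repeat the step for $\nu=1,2,\dots$ at times with $\tau_{\nu+1}>\tau_\nu+1$. The
resulting $f$ is smooth, takes values in $[1,2]$ and tends to $1$. Yet
$|e_{53}|=|x|$ exceeds $1$ at arbitrarily late times, a contradiction.
\end{example}

\section{Conclusions}\label{sec:concl}

Under Assumptions~\ref{as:graph}--\ref{as:reg} and with the adaptive
laws~\eqref{adapt}, the synchronization theorem of~\cite{AMU} follows from the
identity~\eqref{identity} and the classical estimate for a single agent, applied
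in the order given by the graph. The proof needs no separate treatment of the
leader, no formulas for the ideal gains and no Lyapunov function for the whole
network. With saturation, the same identity bounds the modified error while the
solution exists. Convergence of the true error then requires further restrictions
on the plants or on the initial conditions.

\end{document}
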